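\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Hardness Proof for Input Selection in Boolean Regulatory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean model of a regulatory network can be driven to a desired fixed point by pinning some of its nodes. Clark, Lee, Alomair, Bushnell, and Poovendran showed that, unless $P=NP$, no polynomial-time algorithm approximates the smallest such set of nodes within any factor. We prove their theorem in a few lines. Given a formula $\varphi$, each node follows the rule $x_i \leftarrow x_i \wedge \varphi(\mathbf{x})$. The network has no auxiliary nodes and comes to rest after one step. Evaluating $\varphi$ gate by gate extends the theorem to networks of in-degree at most two whose dynamics are both threshold and nested canalyzing. For such networks with $n$ nodes, we also show that if the optimal set is required to be nonempty, then a factor of $n^{1-\epsilon}$ is unattainable for every fixed $\epsilon>0$, again unless $P=NP$.
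\end{abstract}

\section{Introduction}
\label{sec:intro}
Genes switch one another on and off, and Boolean networks are a common model of the resulting dynamics. The fixed points of such a model stand for stable conditions of a cell, such as a cell type or a stage of a disease \cite{kauffman}. An intervention that holds a few genes at prescribed values may force the cell into a chosen condition, whatever its starting state. It is natural to ask how few genes suffice.

Clark, Lee, Alomair, Bushnell, and Poovendran \cite[Theorem 1]{clark} proved that this minimum has no polynomial-time approximation, within any factor, unless $P=NP$. They observed that an approximation algorithm must return the empty set exactly when no intervention is needed. They then built a network that needs no intervention exactly when a given formula is \emph{satisfiable}. This network has to find a satisfying assignment by itself, so it contains a binary counter that runs through all assignments, a layer of nodes that evaluate the clauses, and a node that announces success.

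In this paper, we keep their observation and use a network that needs no intervention exactly when the formula is \emph{unsatisfiable}. Convergence is required from every initial state, so the definition of the problem already ranges over all assignments and the network has nothing to search for. It only has to leave satisfying assignments in place and erase the others. Our contributions are the following.
\begin{itemize}
\item We prove the theorem of \cite{clark}, for update functions given as formulas, with a network that is defined by one equation and analyzed in one time step.

\item We extend the theorem to threshold and nested canalyzing networks of in-degree at most two. In particular, it also holds when the update functions are given as truth tables.

\item For the same networks and each fixed $\epsilon>0$, we exclude the factor $n^{1-\epsilon}$ on instances with a nonempty optimal set, unless $P=NP$.
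\end{itemize}

Section \ref{sec:related} reviews earlier reductions, and Section \ref{sec:model} fixes notation. The short proof is in Section \ref{subsec:formulation}. It does not depend on the two extensions, which occupy Sections \ref{subsec:threshold} and \ref{sec:nonempty}. Section \ref{sec:conclusion} closes with what remains untreated.

\section{Related Work}
\label{sec:related}
Representing satisfying assignments as fixed points is an old idea. Roli and Milano \cite{roli} gave a Boolean network with one node per variable whose fixed points are exactly the solutions of a formula. Their aim was a search heuristic, and their network has no designated target state and can have limit cycles.

The closest reduction that we know is due to Goles, Montealegre, R\'ios-Wilson, and Theyssier \cite[Remark 15 and Theorem 32]{goles}. They showed that it is coNP-hard to decide whether all trajectories of a freezing automata network reach the same fixed point. Their simplest construction is a star network with three states per node. The leaves hold an assignment, and the center tests it and, on failure, emits an error state that spreads through the network. They also describe a version laid out on a circuit. The idea of erasing every nonsatisfying assignment is thus already in \cite{goles}, although that construction is not Boolean and input selection is not considered there. Our proof dispenses with the error state, the testing node, and the spreading phase, because the all-zero assignment can itself serve as the erased state.

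Related hardness results come from other constructions. Dennunzio, Formenti, Manzoni, and Porreca \cite{dennunzio} simulated Turing machines to show that deciding global convergence is PSPACE-hard for reaction systems. Akutsu, Hayashida, Ching, and Ng \cite{akutsu} proved that it is NP-hard to find a time-varying control strategy when the control nodes are given. None of the results in this section is used in our proofs.

\section{Model and Background}
\label{sec:model}
We recall the network model of \cite{clark} and the one external result that we need.

\subsection{Regulatory Network Model}
\label{subsec:model}
A network consists of a directed graph $G=(V,E)$ on $V=\{1,\ldots,n\}$, with self-loops allowed, and an update function $f_i:\{0,1\}^n\rightarrow\{0,1\}$ for each node $i$ that depends only on the in-neighbors of $i$. Writing $f=(f_1,\ldots,f_n)$, the state evolves by $\mathbf{x}(t+1)=f(\mathbf{x}(t))$. A state $\mathbf{x}$ is a \emph{fixed point} if $f(\mathbf{x})=\mathbf{x}$.

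Algorithms receive the functions $f_i$ as Boolean formulas. No encoding is specified in \cite{clark}, but the reduction there has unbounded in-degree and so also needs a succinct one. Section \ref{subsec:threshold} removes the dependence on this convention.

Two classes of dynamics appear in that section. A \emph{threshold} function equals $1$ exactly when $\sum_j a_{ij}x_j\geq\tau_i$, for some real weights $a_{ij}$ and threshold $\tau_i$. The link from $j$ to $i$ is \emph{excitatory} if $a_{ij}>0$ and \emph{inhibitory} if $a_{ij}<0$. A \emph{nested canalyzing} function inspects its arguments in a fixed order. The first argument that takes its designated value determines the output, and a default output is used if there is none.

\subsection{The Satisfiability (3-SAT) Problem}
An instance of 3-SAT is a formula $\varphi$ in conjunctive normal form (CNF) with at most three literals per clause. It is \emph{satisfiable} if $\varphi(\mathbf{a})=1$ for some assignment $\mathbf{a}$.

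\begin{proposition}[\cite{cook,karp}]
\label{prop:sat}
If 3-SAT can be decided in polynomial time, then $P=NP$.
\end{proposition}

\section{Input Selection Problem Formulation}
\label{sec:formulation}
We state the problem and prove its inapproximability, first in general and then for restricted dynamics.

\subsection{Problem Formulation and Complexity}
\label{subsec:formulation}
An instance consists of a network and one of its fixed points $\mathbf{x}^{\ast}$.

\begin{definition}[\cite{clark}]
A set $S\subseteq V$ \emph{guarantees convergence} if, when each node $i\in S$ is held at $x_i^{\ast}$ at all times and the other nodes follow their update functions, the network reaches $\mathbf{x}^{\ast}$ from every initial state of those other nodes.
\end{definition}

Write $\mathcal{C}$ for the family of these sets, which always contains $V$. The input selection problem is
\begin{equation}
\label{eq:formulation}
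\mbox{minimize } |S| \quad \mbox{subject to } S\in\mathcal{C},
\end{equation}
and $S^{\ast}$ denotes an optimal solution.

\begin{theorem}[{\cite[Theorem 1]{clark}}]
\label{theorem:main}
Let $\gamma:\mathbb{N}\rightarrow\mathbb{N}$ be any function. Unless $P=NP$, no polynomial-time algorithm returns, on every instance of (\ref{eq:formulation}), a set $S\in\mathcal{C}$ with $|S|\leq\gamma(n)|S^{\ast}|$.
\end{theorem}

\begin{IEEEproof}
We use such an algorithm to decide whether a 3-SAT formula $\varphi(x_1,\ldots,x_n)$ is satisfiable. Assume $\varphi(\mathbf{0})=0$, since otherwise the answer is yes. Run the algorithm on the network
\begin{equation}
\label{eq:network}
f_i(\mathbf{x})=x_i\wedge\varphi(\mathbf{x}), \qquad i=1,\ldots,n,
\end{equation}
with $E=V\times V$ and the fixed point $\mathbf{x}^{\ast}=\mathbf{0}$.

If $\varphi$ is unsatisfiable, then $f$ sends every state to $\mathbf{0}$. Hence $|S^{\ast}|=0$, and the algorithm must return $\emptyset$.

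If $\varphi(\mathbf{a})=1$, then $f(\mathbf{a})=\mathbf{a}\neq\mathbf{0}$. Hence $\emptyset\notin\mathcal{C}$, and the algorithm cannot return $\emptyset$.

This decides 3-SAT in polynomial time, so $P=NP$.
\end{IEEEproof}

Each function in (\ref{eq:network}) is $\varphi$ with one clause added, so the proof applies even if CNF input is required. It also shows that deciding whether a given set belongs to $\mathcal{C}$ is coNP-hard. The reduction of \cite{clark} gives NP-hardness of this test instead. Either statement rules out a polynomial-time test unless $P=NP$.

\subsection{Threshold and Nested Canalyzing Dynamics}
\label{subsec:threshold}
The nodes in (\ref{eq:network}), like those in the reduction of \cite{clark}, have many regulators. This can be avoided by letting the network compute $\varphi$ one gate at a time. Call a network \emph{elementary} if every $f_i$ has one of the forms
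\begin{equation}
\label{eq:gates}
x_j, \qquad \neg x_j, \qquad x_j\wedge x_k, \qquad x_j\vee x_k \qquad (j\neq k),
\end{equation}
and no node has both an excitatory and an inhibitory outgoing link. Here the inhibitory links are those that enter a negation. The four functions are nested canalyzing. They are also the threshold functions given by $x_j\geq1$, $-x_j\geq0$, $x_j+x_k\geq2$, and $x_j+x_k\geq1$. Elementary networks therefore belong to both of the special classes of dynamics studied in \cite{clark}.

\begin{theorem}
\label{theorem:elementary}
Theorem \ref{theorem:main} remains true if the algorithm is required to work only on elementary networks.
\end{theorem}

\begin{IEEEproof}
Let $\varphi$ be a 3-SAT formula in $m$ variables, again with $\varphi(\mathbf{0})=0$. Write it as a circuit of linear size with inputs $1,\ldots,m$ and gates $m+1,\ldots,n$ of the forms (\ref{eq:gates}). Number the gates so that each reads only lower-numbered nodes and gate $n$ is the output. By inserting copy gates, arrange that each negation reads a copy gate that feeds nothing else. Let each gate update by its own rule, and let the inputs update by
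$$f_i(\mathbf{x})=x_i\wedge x_n, \qquad i=1,\ldots,m.$$
This network is elementary.

For $\mathbf{a}\in\{0,1\}^m$, let $e(\mathbf{a})\in\{0,1\}^n$ list the values of all inputs and gates when the circuit is evaluated at $\mathbf{a}$. Its last entry is $\varphi(\mathbf{a})$, so $e(\mathbf{a})$ is a fixed point exactly when $\mathbf{a}=\mathbf{0}$ or $\varphi(\mathbf{a})=1$. Take $\mathbf{x}^{\ast}=e(\mathbf{0})$.

If $\varphi(\mathbf{a})=1$, then $e(\mathbf{a})$ is a fixed point other than $\mathbf{x}^{\ast}$, so $\emptyset\notin\mathcal{C}$.

Now let $\varphi$ be unsatisfiable, and consider any trajectory with no pinned nodes. Nodes $1,\ldots,m$ never change from $0$ to $1$, so they eventually stay at some vector $\mathbf{a}$. The gates $m+1,\ldots,n$ then settle in turn, and the trajectory stays at $e(\mathbf{a})$. Thus $e(\mathbf{a})$ is a fixed point, which forces $\mathbf{a}=\mathbf{0}$. Hence $\emptyset\in\mathcal{C}$.

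As before, the algorithm returns $\emptyset$ exactly when $\varphi$ is unsatisfiable.
\end{IEEEproof}

Every function in (\ref{eq:gates}) has at most two arguments, so it does not matter whether it is supplied as a truth table, a formula in either normal form, or a circuit. Theorem \ref{theorem:elementary} also bears on the $(\log n)^2$ guarantee in \cite{clark} for nested canalyzing dynamics, which is measured against the smallest set that meets a sufficient condition for convergence. Unless $P=NP$, no polynomial-time algorithm has such a guarantee against the optimum of (\ref{eq:formulation}).

\section{Generalization to Nonempty Optimal Sets}
\label{sec:nonempty}
Theorems \ref{theorem:main} and \ref{theorem:elementary} exclude every factor because the optimum can be zero. If $S^{\ast}\neq\emptyset$, then returning $V$ achieves the factor $n$. The standard device of taking disjoint copies shows that the exponent of $n$ cannot be lowered.

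\begin{corollary}
\label{corollary:nonempty}
Fix $\epsilon>0$. Unless $P=NP$, no polynomial-time algorithm returns a set $S\in\mathcal{C}$ with $|S|\leq n^{1-\epsilon}|S^{\ast}|$ on all elementary instances with $S^{\ast}\neq\emptyset$.
\end{corollary}

\begin{IEEEproof}
Let $N$ be the number of nodes in the instance built from $\varphi$ in the proof of Theorem \ref{theorem:elementary}, and put $k=(2N)^{\lceil1/\epsilon\rceil}$. Take $k$ disjoint copies of that instance and one further node $v$ with $f_v(\mathbf{x})=x_v$ and $x_v^{\ast}=0$. The result is elementary and has polynomial size. Its number of nodes $n=kN+1$ satisfies $n\leq2kN$ and $n^{\epsilon}\geq k^{\epsilon}\geq2N$, so $n^{1-\epsilon}\leq k$.

A set guarantees convergence exactly when it contains $v$ and guarantees convergence within each copy. If $\varphi$ is unsatisfiable, then $|S^{\ast}|=1$, and the algorithm returns at most $k$ nodes. If $\varphi$ is satisfiable, then every set in $\mathcal{C}$ contains $v$ and meets every copy, so the algorithm returns at least $k+1$ nodes. Proposition \ref{prop:sat} now gives $P=NP$.
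\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:conclusion}
The inapproximability theorem of \cite{clark} follows from the single rule $x_i\leftarrow x_i\wedge\varphi(\mathbf{x})$, which keeps the satisfying assignments and sends all other states to zero. Evaluating $\varphi$ by a circuit carries the argument over to threshold and nested canalyzing networks of in-degree at most two.

Our reductions use negation, and they allow the graph to be as intricate as an arbitrary 3-SAT formula. They do not address networks whose links are all excitatory, or the block cactus and hierarchical topologies considered in \cite{clark}. The approximability of (\ref{eq:formulation}) under those restrictions is a natural next question.

\end{document}
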